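# Fundamental domain projections with the least boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projecting onto a fundamental domain makes a machine learning model invariant under a permutation group $G\le S_n$, except on inputs sent to the boundary of the domain. We ask how small this boundary can be. For domains built from chambers, we determine the least number of boundary walls per chamber, for every permutation group, up to an absolute constant factor. For transitive groups the answer is $|G|^{1/n}-1$, whereas the standard combinatorial domain has at least one boundary wall per chamber. The optimum has order $(\log n)/n$ for cyclic shifts and $(\log m)/m$ for row and column permutations of $m\times m$ matrices. In the latter case it is attained by a projection which is as fast as sorting.

## 1 Introduction

A function on $\mathbb R^n$ which is to be learned is often known to be invariant under a group $G\le S_n$ permuting the coordinates. Aslan, Platt and Sheard [1] proposed to enforce this by pre-processing. An input $x$ is replaced by $\pi(x)=\phi(x)\cdot x$, where $\phi(x)\in G$ moves $x$ into the closure of a fundamental domain. For their combinatorial projections, $\phi(x)$ depends only on the relative order of the entries of $x$.

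The weak point of the method is the boundary of the domain. There $\phi$ jumps, and $\pi$ need not be invariant [1, Remark 2.3]. They suggest this as the reason why, in one experiment, accuracy fell from $0.969$ to $0.539$ when the inputs were permuted. A group has many fundamental domains, so it is natural to ask: *how small can the boundary be made?*

### 1.1 Previous work

The combinatorial domains of [1] come from a chain of point stabilisers. In integer programming they are known as Schreier–Sims domains. Verschae, Villagra and von Niederhäusern [2] showed that they have fewer than $n$ facets, but a count of facets does not say how often the boundary is met.

Dym, Lawrence and Siegel [3] proved that discontinuities are unavoidable for several common group actions. Recent work compares projections through covering numbers [4], or through measured rates of change under noise [5]. We know of no earlier work which minimises the boundary for general permutation groups.

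The closest geometric result concerns translations. Kindler, O'Donnell, Rao and Wigderson [6] found a fundamental domain for $\mathbb Z^n$ whose area is within a constant factor of the isoperimetric bound. Braverman and Minzer [7] showed that this is impossible if the tile must itself be symmetric under permutations. Isoperimetry for sets of chambers, with no tiling condition, is studied in [8].

### 1.2 Our contribution

Theorem 2.4 answers the question for all permutation groups, up to an absolute constant. The lower bound is a short entropy argument of Loomis–Whitney type. The new part is a matching construction, which shows that the algebraic structure of $G$ creates no further obstruction.

The construction reverses the lexicographic canonical form of Babai and Luks [9]. They fix an ordering of the coordinates and minimise over the orbit of the input. We let the input supply the ordering, and minimise over the orbit of a fixed vector.

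We also borrow three tools: the union bound for symmetries of a random set [10], the decomposition of a supermodular function by density [11], and the distinguishing colourings of Duyan, Halasi and Maróti [12]. The last of these depends on the classification of finite simple groups.

Section 2 states the theorem and describes the projection, and Section 3 gives examples. The proofs are in the appendices.

## 2 Mathematical approach

Throughout, $N=\{1,\dots,n\}$, and $\operatorname{supp}$ denotes the set of points moved by a permutation or a group. Logarithms are natural unless a base is shown.

### 2.1 The perimeter of a fundamental domain

A *chamber* is a set $\{x_{a_1}<\dots<x_{a_n}\}\subset\mathbb R^n$, which we identify with the ordering $c=(a_1,\dots,a_n)$ of $N$. Two chambers are *adjacent*, or share a *wall*, if they differ by swapping two consecutive positions. The group $G$ acts freely on the set $C$ of chambers and preserves adjacency.

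A *transversal* is a set $R\subset C$ containing exactly one chamber from each orbit. It defines $\phi_R\colon C\to G$ by $\phi_R(c)\cdot c\in R$, and so gives a projection. Let $\mathcal F_R$ be the interior of the union of the closed chambers in $R$. If $R$ is *gallery connected*, meaning connected under adjacency, then $\mathcal F_R$ is a fundamental domain [1, Proposition C.5].

**Definition 2.1.** The *perimeter* of a transversal $R$ is
$$\operatorname{per}(R)=\frac1{|R|}\,\#\{(c,c')\mid c\in R,\ c'\notin R,\ c\text{ adjacent to }c'\}.$$
We write $\operatorname{per}(G)$ for the minimum over all transversals.

**Example 2.2.** Let $G\ne1$ be transitive. The ascending projection of [1] moves the smallest entry to a prescribed coordinate. Swapping the first two positions therefore always leaves its transversal, so the perimeter is at least $1$.

### 2.2 The least perimeter

**Definition 2.3.** Real weights $d_a\ge1$, for $a\in N$, are *admissible* if
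$$|H|\le\prod_{a\in\operatorname{supp}H}d_a\qquad\text{for every }H\le G.$$
Let $\kappa(G)$ be the minimum of $\frac1n\sum_a(d_a-1)$ over admissible weights.

**Theorem 2.4.** *For every $G\le S_n$,*
$$\kappa(G)\le\operatorname{per}(G)\le1.2\cdot10^6\,\kappa(G).$$
*Every transversal of least perimeter is gallery connected, and so defines a fundamental domain. If $G$ is transitive, then $\kappa(G)=|G|^{1/n}-1$.*

The proof occupies Appendix A, where Lemma A.2 also evaluates $\kappa(G)$ for intransitive groups. We have not tried to optimise the constant.

### 2.3 Lexicographic projections

Say that $G$ has *density at most $\lambda$* if $|H|\le e^{\lambda|\operatorname{supp}H|}$ for all $H\le G$. Lemma A.2 reduces the upper bound to proving $\operatorname{per}(G)=O(e^\lambda-1)$ for such groups. In this subsection $G\neq1$ has density at most $\lambda$.

#### 2.3.1 Finding a distinguishing colouring

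A colouring of $N$ is *distinguishing* if only the identity of $G$ preserves it.

**Lemma 2.5.** *There is a distinguishing colouring $z\colon N\to\{1,\dots,q\}$ with $q\le48e^\lambda$.*

For transitive groups this is [12, Theorem 1.2]. Appendix B.1 adapts that proof to the general case.

Let $\mathcal Z$ be a finite non-empty set of vectors, and $c$ an ordering of their index set. Write $\operatorname{lex}(\mathcal Z,c)$ for the lexicographically least member of $\mathcal Z$ when coordinates are read in the order $c$.

The chambers with $\operatorname{lex}(G\cdot z,c)=z$ form a transversal, which we will see has perimeter less than $q$. This suffices unless $\lambda$ is small. For small $\lambda$, we first reduce $G$ to a subgroup which moves only $O(\lambda n)$ points on average.

#### 2.3.2 Reading the input in windows

Put $p_j=2^{j+9}\lambda$, and let $k\geq0$ be the number of integers $j\ge1$ with $p_j\le\frac12$. Cut consecutive *windows* $X_1,\dots,X_k$ from the start of the ordering $c$, with lengths $m_j=\lfloor2^{-j-1}n\rfloor$. Each window is an ordered subset of $N$. Since $\lambda n\ge\log2$, we have
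$$m_j\ge2^{-j-2}n,\qquad\sum_jm_j<n/2,\qquad\sum_{j\le k} p_j\le1,\qquad2^{-k}<2^{11}\lambda.\tag{1}$$

Make the following choices once, independently of the input.

- Choose independent random sets $B_1,\dots,B_k\subset N$, where $B_j$ contains each point independently with probability $p_j$.
- Choose a representative $\sigma^*$ in the $G$-orbit of each tuple $\sigma$ of subsets of $N$, the same for the whole orbit. Put $P(\sigma)=\{h\in G\mid h\sigma^*=\sigma\}$.

We now define tuples $\sigma_j=(Y_1,\dots,Y_j)$ depending on $c$, starting from the empty tuple $\sigma_0$. Let $K_j$ be the stabiliser of $\sigma_j$ in $G$. Given $\sigma_{j-1}$, form the family
$$\mathcal A_j=\{hB_j\cap\operatorname{supp}K_{j-1}\mid h\in P(\sigma_{j-1})\}.$$
Among the traces $A\cap X_j$ with $A\in\mathcal A_j$, let $Y_j$ be the one whose indicator vector is lexicographically least in the order of $X_j$.

#### 2.3.3 The projection map

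Finally set
$$f(c)=\operatorname{lex}(P(\sigma_k)\cdot z,\ c).$$
Since $P(g\sigma)=gP(\sigma)$, each $\sigma_j$ is an equivariant function of $c$, and so is $f$. The orbit $G\cdot z$ is free, so $R=f^{-1}(z)$ is a transversal.

**Proposition 2.6.** *The expected perimeter of $R$ is at most $23000\,q\lambda$. If the windows are omitted, the perimeter is at most $q-1$.*

### 2.4 Comparing projections

The Schreier–Sims domains are convex. For small groups, convexity has to be given up.

**Proposition 2.7.** *If $G\ne1$ is transitive and $\mathcal F_R$ is convex, then $\operatorname{per}(R)\ge n^{-1/2}$.*

On the other hand, little is lost by using chambers. By (2) below, $n\operatorname{per}(R)$ is the expected number of jumps of $\phi_R$ along the $n$ axis-parallel segments through a random point of the unit cube. This quantity makes sense for any polyhedral fundamental domain, including the Dirichlet domains of [1]. The proof of our lower bound applies to it unchanged.

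## 3 Examples and results

### 3.1 Transitive groups

Table 1 evaluates Theorem 2.4 in some standard cases. The fourth row uses the bound $|G|<50n^{\sqrt n}$ of [13].

| Group | $n$ | Ascending projection | Least perimeter |
|---|---|---|---|
| Cyclic shifts $\mathbb Z_n$ | $n$ | $1$ | $\Theta((\log n)/n)$ |
| $S_m\times S_m$ on matrices | $m^2$ | $\ge1$ | $\Theta((\log m)/m)$ |
| $S_m$ on weighted graphs | $\binom m2$ | $\ge1$ | $\Theta((\log m)/m)$ |
| Primitive, not $A_n$ or $S_n$ | $n$ | $\ge1$ | $\Theta((\log\lvert G\rvert)/n)$, which is $O((\log n)/\sqrt n)$ |
| $S_n$ | $n$ | $n-1$ | $n-1$ |

*Table 1. Boundary walls per chamber.*

### 3.2 Matrices

The general projection can be evaluated by listing $G$, which is too slow for row and column permutations. For this action there is a direct construction, modelled on the labelling of random graphs by Babai, Erdős and Selkow [14].

Let $n=m^2$ and $r=\lceil7\log_2m\rceil$, with $m$ large enough that $r\le m/4$. Draw $\tau\sim\mathrm{Bin}(n,\frac12)$ once, and call the $\tau$ smallest entries of the input *low*.

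1. Call the rows with the most low entries *leading*. Among them, choose the row with the smallest minimum.
2. List, in order, the columns containing the $r$ smallest entries of this row.
3. Sort all the rows by their words of low and high entries in the listed columns.

Order the columns by the transposed procedure. Call an input *bad* if two rows or two columns receive the same word, or if the number of low entries in some row or column lies outside $[m/4,3m/4]$. The bad inputs form an invariant set, on which we use the ascending projection instead.

**Proposition 3.1.** *This projection takes $O(n\log n)$ operations. Its transversal has expected perimeter $O((\log m)/m)$, which is the optimal order.*

### 3.3 Discrete data

As in [1], ties between entries are broken by a fixed ordering $e$ of $N$. Write $\pi_e$ for the resulting projection. The perimeter controls how often ties matter.

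**Proposition 3.2.** *Let $R$ be a transversal, let $e$ be uniformly random, and let $x$ have independent, identically distributed entries.*

1. *If no value has probability greater than $\eta$, then for every $g\in G$,*
$$\Pr[\pi_e(g\cdot x)\ne\pi_e(x)]\le\eta\,n\operatorname{per}(R).$$
2. *If the entries are uniform on $Q$ values, then for fixed $n$ and $Q\to\infty$,*
$$\Pr[\pi_e(x)\in\partial\mathcal F_R]=\frac{n\operatorname{per}(R)}{2Q}+O(Q^{-2}).$$

For cyclic shifts, an optimal domain is therefore invariant with high probability once $Q\gg\log n$. The ascending projection meets its boundary whenever the smallest entry is repeated, which is unlikely only when $Q\gg n$.

## 4 Conclusion

Up to an absolute constant, the least boundary of a combinatorial fundamental domain is determined by the orders and supports of the subgroups of $G$. For a transitive group it is determined by $|G|$ and $n$ alone.

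The results are theoretical. The constant is too large to predict a gain at the input sizes used in [1], and Proposition 3.2 says little about sparse data, where one value is very likely. We do not know whether a projection of optimal order can be evaluated in time polynomial in $n$ for every group.

## A Proof of Theorem 2.4

Section A.1 proves the lower bound, and Section A.2 reduces the upper bound to groups of a given density. Sections A.3–A.5 analyse the windows. From one window to the next, the cost per moved point doubles while the number of moved points falls by about a factor of four. The costs are therefore summable, and Section A.6 adds them up.

### A.1 Counting along lines

For a function $f$ on $C$, let $\operatorname{per}(f)$ be the expected number of chambers $c'$ adjacent to a uniformly random chamber $c$ with $f(c')\ne f(c)$. If the level sets of $f$ are the translates of a transversal $R$, then $\operatorname{per}(f)=\operatorname{per}(R)$.

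The *$a$-line* through $c$ is the sequence of $n$ chambers obtained by deleting $a$ from $c$ and reinserting it in positions $1,\dots,n$. Let $J_a(f)$ be the number of changes of $f$ along this line. There are $(n-1)!$ lines for each $a$, and each wall is crossed by exactly two lines. As $f$ changes across $n!\operatorname{per}(f)/2$ walls,
$$n\operatorname{per}(f)=\sum_{a\in N}\mathbb E\,J_a(f).\tag{2}$$

**Lemma A.1.** *Every transversal satisfies $\operatorname{per}(R)\ge\kappa(G)$.*

*Proof.* By (2), it suffices to show that the weights $d_a=1+\mathbb EJ_a(\phi_R)$ are admissible. Let $u$ be uniform in $[0,1]^n$, and let $\Phi$ be the value of $\phi_R$ on its chamber. Take $H\le G$ with support $T$.

Given $u_{N\setminus T}$, the law of $u$ is $H$-invariant. Since $\Phi(hu)=\Phi(u)h^{-1}$, no value of $\Phi$ has conditional probability above $1/|H|$. Writing $\operatorname{Ent}$ for Shannon entropy, we get
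$$\log|H|\le\operatorname{Ent}(\Phi\mid u_{N\setminus T})\le\sum_{a\in T}\operatorname{Ent}(\Phi\mid u_{N\setminus a})\le\sum_{a\in T}\mathbb E\log(1+J_a)\le\sum_{a\in T}\log d_a.$$
For the second inequality, write the left side as the mutual information $I(\Phi;u_T\mid u_{N\setminus T})$ and expand it by the chain rule. The coordinates are independent, so conditioning the term for $u_a$ on all the other coordinates can only increase it. ∎

### A.2 Splitting the group into layers

Let $G[T]$ be the subgroup of elements supported in $T$, and put $F(T)=\log|G[T]|$. This function is supermodular, because $G[T]G[U]\subset G[T\cup U]$ and $G[T]\cap G[U]=G[T\cap U]$.

Start with $T_0=\emptyset$. While $T_{i-1}\ne N$, let
$$\lambda_i=\max_{T\supsetneq T_{i-1}}\frac{F(T)-F(T_{i-1})}{|T\setminus T_{i-1}|}.$$
By supermodularity a union of maximisers is a maximiser. Let $T_i$ be the largest one. It is $G$-invariant by induction, and the construction gives $\lambda_1\ge\lambda_2\ge\dots\ge0$.

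Put $L_i=T_i\setminus T_{i-1}$. Let $G_i\cong G[T_i]/G[T_{i-1}]$ be the group induced by $G[T_i]$ on $L_i$.

**Lemma A.2.** *The group $G_i$ has density at most $\lambda_i$, and*
$$\kappa(G)=\sum_i\frac{|L_i|}n(e^{\lambda_i}-1),\qquad\operatorname{per}(G)\le\sum_i\frac{|L_i|}n\operatorname{per}(G_i).$$

*Proof.* The preimage of a subgroup of $G_i$ with support $A$ lies in $G[T_{i-1}\cup A]$. The density bound follows from the choice of $\lambda_i$.

Filtering any $H\le G$ by the groups $H\cap G[T_i]$ now shows that the weights equal to $e^{\lambda_i}$ on $L_i$ are admissible. Conversely, let $d$ be admissible, so that $D_i=\sum_{a\in T_i}\log d_a-F(T_i)\ge0$. For $a\in L_i$ we have $d_a\ge e^{\lambda_i}(1+\log d_a-\lambda_i)$. Hence
$$\sum_ad_a\ge\sum_i|L_i|e^{\lambda_i}+\sum_ie^{\lambda_i}(D_i-D_{i-1}).$$
The last sum is non-negative by summation by parts. This proves the formula for $\kappa(G)$.

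Choose optimal transversals $R_i$ for the groups $G_i$. Let $R$ consist of the orderings whose restriction to each $L_i$ lies in $R_i$. Arranging the layers one at a time, from the last to the first, shows that $R$ is a transversal for $G$.

A uniform element of $R$ is a uniform interleaving of independent uniform elements of the $R_i$. Two given consecutive points in the ordering of $L_i$ stay consecutive with probability $\binom{n-1}{|L_i|-1}/\binom n{|L_i|}=|L_i|/n$. Thus $\operatorname{per}(R)=\sum_i\frac{|L_i|}n\operatorname{per}(R_i)$. ∎

### A.3 Lexicographic minima along a line

Let $\mathcal A$ be a non-empty family of subsets of $N$ of size $s$. For an ordered subset $X\subset N$, let $Y(X)$ be the least trace of $\mathcal A$ on $X$. Say that $a\notin X$ is *forced* by $X$ if it belongs to every $A\in\mathcal A$ with $A\cap X=Y(X)$. At most $s$ points are forced.

**Lemma A.3.**

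1. *As $a$ moves forwards along an $a$-line, every change of $\operatorname{lex}(\mathcal Z,\cdot)$ strictly increases its entry at $a$.*
2. *If $a$ is not forced by $X$, then inserting $a$ anywhere in $X$ leaves $Y(X)$ unchanged.*

*Proof.* (1) Suppose that swapping consecutive points $a,b$ to $b,a$ changes the minimum from $y$ to $y'$. Both vectors minimise the entries preceding $a$ and $b$, so they agree there. If they also agreed at $a$ and $b$, the two orderings would compare them in the same way. Therefore $(y_a,y_b)<(y'_a,y'_b)$ and $(y'_b,y'_a)<(y_b,y_a)$ lexicographically. Together these give $y_a<y'_a$.

(2) Some $A\in\mathcal A$ has trace $Y(X)$ and omits $a$. Its indicator vector is least on $X$ and has the least possible entry at $a$. It therefore remains least wherever $a$ is inserted. ∎

### A.4 Shrinking the support

We return to the notation of Section 2.3 and put $t_j=|\operatorname{supp}K_j|$. Expectations are over the sets $B_j$ and an independent uniform chamber $c$.

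We need an estimate for sampling without replacement. Let $X$ be a uniform subset of $V$ of size $\delta|V|$, let $A\subset V$, and let $0\le\theta\le1$. Then
$$\mathbb E(1-\theta)^{|A\cap X|}\le(1-\theta\delta)^{|A|}.\tag{3}$$
Indeed, keep each point of $A$ independently with probability $\theta$. The left side is the probability that $X$ misses the kept points, and $X$ misses any given $i$ points with probability at most $(1-\delta)^i$.

**Lemma A.4.** *For $0\le j\le k$ we have $\mathbb Et_j\le(4^{-j}+11\lambda)n$.*

*Proof.* Let $U$ be the set of points in the last $\lceil n/2\rceil$ positions of $c$. It is disjoint from the windows. Put
$$W=\max_{g\in G}\big(|\operatorname{supp}g|-4|U\cap\operatorname{supp}g|\big).$$
Taking $\theta=1-e^{-1}$ in (3) gives $\mathbb Ee^{-|U\cap A|}\le e^{-|A|/4}$ for every $A\subset N$. Summing over $g$ gives $\mathbb Ee^{W/4}\le|G|\le e^{\lambda n}$. By Jensen's inequality, $\mathbb EW\le4\lambda n$.

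Now fix $j\ge1$, and condition on the earlier windows and on $B_1,\dots,B_{j-1}$. This determines $\sigma_{j-1}$. Let $V$ be the set of points outside the earlier windows, and put $v(g)=|V\cap\operatorname{supp}g|$. For $g\in K_{j-1}$ and $h\in P(\sigma_{j-1})$, let $E_{g,h}$ be the event that $g$ preserves the set
$$hB_j\cap\operatorname{supp}K_{j-1}\cap X_j.$$

Given $X_j$, this set contains each point of $X_j\cap\operatorname{supp}g$ independently with probability $p=p_j\le\frac12$. To be preserved, it must contain all or none of each non-trivial cycle of $g$. Suppose such a cycle has $i$ points in $X_j$. If it also has a point outside $X_j$, the probability of this is $(1-p)^i$. Otherwise $i\ge2$, and the probability is
$$p^i+(1-p)^i\le\big(p^2+(1-p)^2\big)^{i/2}\le(1-p)^{i/2}.$$
Both are at most $(1-p/2)^i$, and different cycles are independent. Since $X_j$ is a uniform subset of $V$, (1) and (3) give
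$$\Pr[E_{g,h}]\le\exp\big(-\tfrac12p_j2^{-j-2}v(g)\big)=e^{-64\lambda v(g)}.$$

Let $v^*=\max_{g\in K_j}v(g)$. The set $Y_j$ is the trace belonging to some $h$, so
$$\mathbb Ee^{64\lambda v^*}\le\sum_{g,h}\Pr[E_{g,h}]\,e^{64\lambda v(g)}\le|K_{j-1}|^2\le e^{2\lambda t_{j-1}}.$$
By Jensen's inequality, the conditional expectation of $v^*$ is at most $t_{j-1}/32$.

A uniform element of $K_j$ moves each point of $\operatorname{supp}K_j$ with probability at least $\frac12$. Some element therefore moves at least $t_j/2$ points. Since $U\subset V$, this gives $t_j\le8v^*+2W$. Removing the conditioning,
$$\mathbb Et_j\le\tfrac14\mathbb Et_{j-1}+8\lambda n.$$
The lemma follows by induction from $t_0\le n$. ∎

### A.5 The cost of a window

The members of $\mathcal A_j$ form one $K_{j-1}$-orbit, so they have a common size $s_j$. As $B_j$ is independent of $\sigma_{j-1}$, we have $\mathbb Es_j=p_j\mathbb Et_{j-1}$.

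**Lemma A.5.** $\displaystyle\mathbb E\operatorname{per}(\sigma_k)\le\frac{10}n\sum_{j=1}^k\mathbb Es_j$.

*Proof.* Charge each swap which changes $\sigma_k$ to the least $j$ for which $Y_j$ changes. The two chambers then have the same family $\mathcal A_j$, so at least one swapped position lies in window $j$.

Call $a\in X_j$ *active* if it is forced by $X_j\setminus a$ for the family $\mathcal A_j$. Fix a position in window $j$. Condition on the sets $B_i$, the earlier windows, and the points in the other positions of window $j$. The point in the fixed position is uniform among at least $n/2$ points, of which at most $s_j$ are forced. Its unconditional probability of being active is therefore at most $\rho_j=2\mathbb Es_j/n$.

At most two swaps have exactly one position in the window. Such a swap replaces a point $a$ of $X_j$ by another point $b$. By Lemma A.3(2), it can be charged to $j$ only if $a$ is active before the swap or $b$ is active after it. Both chambers are uniform, so these swaps contribute at most $4\rho_j$.

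For swaps inside the window, condition on the sets $B_i$, the earlier windows and the unordered set $X_j$. Apply (2) to $Y_j$ as a function on the orderings of $X_j$. By Lemma A.3, $J_a(Y_j)\le1$, with equality only if $a$ is active. These swaps contribute at most the expected proportion of active points in $X_j$, which is at most $\rho_j$.

The total charge to $j$ is at most $5\rho_j$. ∎

### A.6 Completing the proof

*Proof of Proposition 2.6.* Cut the $a$-line through $c$ into $J_a(\sigma_k)+1$ segments on which $\sigma_k$ is constant. By Lemma A.3(1), $f$ changes at most $q-1$ times on each segment. Without windows there is only one segment, and (2) gives $\operatorname{per}(f)\le q-1$.

In general, $P(\sigma_k)\cdot z$ is a single $K_k$-orbit, so its members agree outside $\operatorname{supp}K_k$. If $a\notin\operatorname{supp}K_k$, it follows that $f$ is constant on the segment containing $c$. Counting the cuts as well,
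$$J_a(f)\le q\big(J_a(\sigma_k)+\mathbf 1[a\in\operatorname{supp}K_k]\big).$$
By (2) and Lemma A.5,
$$\mathbb E\operatorname{per}(f)\le\frac qn\Big(10\sum_j\mathbb Es_j+\mathbb Et_k\Big).$$
Lemma A.4 and (1) give
$$\sum_j\mathbb Es_j\le n\sum_{j=1}^kp_j(4^{1-j}+11\lambda)\le2059\lambda n,\qquad\mathbb Et_k\le2059\lambda n.$$
Since $11\cdot2059<23000$, the proposition follows. ∎

*Proof of Theorem 2.4.* The lower bound is Lemma A.1. For a non-trivial group of density at most $\lambda$, Lemma 2.5 and Proposition 2.6 give a transversal of perimeter at most
$$48e^\lambda\min\{1,23000\lambda\}\le48\cdot23001\,\frac{\lambda e^\lambda}{1+\lambda}\le1.2\cdot10^6\,(e^\lambda-1).$$
The trivial group has perimeter zero. Applying this to each $G_i$ in Lemma A.2 proves the upper bound.

If $G$ is transitive, the invariant set $T_1$ equals $N$, and so $\kappa(G)=|G|^{1/n}-1$.

Finally, suppose a transversal splits into non-empty sets $R_1$ and $R_2$ with no wall between them. The sets $GR_1$ and $GR_2$ partition the connected graph $C$. Hence some translate $gR_1$ shares a wall with $R_2$. The transversal $gR_1\cup R_2$ has more internal walls than $R_1\cup R_2$. Every chamber has $n-1$ walls, so its perimeter is smaller. ∎

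## B Other mathematical results

### B.1 Distinguishing colourings

We use two published results.

- **[12, Theorem 2.8].** Suppose a permutation group has a transitive normal subgroup which is a direct product of isomorphic simple groups. Then it has a distinguishing colouring with at most $12$ colours, or it contains the alternating group.
- **[15].** For a non-decreasing supermodular set function $F$ with $F(\emptyset)=0$, let $\mathcal P(F)$ be the set of vectors $y$ with $\sum_{i\in T}y_i\ge F(T)$ for all $T$. Then $\mathcal P(F_1+F_2)=\mathcal P(F_1)+\mathcal P(F_2)$. This is the supermodular form of the sum theorem for polymatroids.

*Proof of Lemma 2.5.* We prove a weighted statement by induction on $|N|$: if $d$ is admissible and $G$-invariant, there is a distinguishing colouring by positive integers with $z_a\le48d_a$. The lemma is the case $d_a=e^\lambda$. We may assume $G\ne1$.

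**Contraction.** Let $\mathcal B$ be a $G$-invariant partition of $N$, not all of whose parts are singletons. Suppose $K\le G$ is such that an element of $K$ preserving a part fixes it pointwise. Then $K$ acts faithfully on $\mathcal B$. Let $w$ be $G$-invariant weights on $\mathcal B$ which are admissible for $K$.

By induction, there is a colouring of $\mathcal B$ which is distinguishing for $K$ and gives each part $\Delta$ a colour at most $48w_\Delta$. Order the points within the parts $K$-invariantly. On each part of size $m\ge2$, write its colour as a word of length $m$ in an alphabet of size
$$\lceil(48w_\Delta)^{1/m}\rceil\le2(48w_\Delta)^{1/m}.$$
Singletons keep their colours. This gives a colouring $\zeta$ of $N$ which is distinguishing for $K$.

If $\chi$ is a colouring whose stabiliser in $G$ lies in $K$, then the pair $(\chi,\zeta)$ is distinguishing for $G$. In both cases below the alphabet sizes are constant on $G$-orbits, so pairs can be encoded by integers in the same way throughout each orbit. On singletons, $\chi$ will be constant and $w_{\{a\}}\le d_a$. It therefore remains to count the pairs on the larger parts.

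Let $M$ be a minimal normal subgroup of $G$. It is a direct product of isomorphic simple groups. The first quoted result thus applies to the group induced on any non-singleton $M$-orbit by its setwise stabiliser.

**Case 1: for some $M$-orbit of size $m\ge2$, this group is distinguished by $12$ colours.** Let $\mathcal B$ consist of the translates of this orbit and the remaining singletons. Let $\chi$ distinguish each translate with $\min\{m,12\}$ colours, and let $K$ be its stabiliser. The weights $w_\Delta=\prod_{a\in\Delta}d_a$ are admissible for $K$. The number of pairs at $a$ is at most
$$2\min\{m,12\}\,48^{1/m}d_a\le48d_a.$$

**Case 2: otherwise.** Now $M=M_1\times\dots\times M_l$ with $M_i\cong A_m$ and $m\ge13$. On each non-singleton orbit, one factor acts naturally and the others act trivially. So $\operatorname{supp}M_i$ is an array. Its columns are $M$-orbits, and its $m$ rows are the sets of points with a common stabiliser in $M_i$. The group $G$ permutes the arrays, their rows and their columns.

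Let $\mathcal B$ be the set of all $M$-orbits. Number the rows of each array from $1$ to $m$, and let $K$ be the stabiliser of this numbering. Let $K^+\ge K$ be the stabiliser of the numbering in which $m-1$ and $m$ are identified. Since $M$ acts regularly on numberings of the second kind, $G=MK^+$ and $M\cap K^+=1$.

For a union $T$ of $M$-orbits, it follows that
$$\log|M[T]|+\log|K^+[T]|\le\log|G[T]|\le\sum_{a\in T}\log d_a.$$
Apply the sum theorem on $\mathcal B$ to the two functions on the left, and average the resulting decomposition over $K^+$. As $M$ acts trivially on $\mathcal B$, exponentiating gives $G$-invariant weights $u_\Delta,w_\Delta\ge1$ with $u_\Delta w_\Delta=\prod_{a\in\Delta}d_a$. The weights $w$ are admissible for $K$. The product of the $u_\Delta$ over the columns of any array is at least $m!/2$.

Give column $\Delta$ an alphabet of size $\lceil3u_\Delta^{1/m}\rceil\le4u_\Delta^{1/m}$. In each array select $m$ columns, or all of them if there are fewer. The product of the selected alphabet sizes is at least $m$, because $3^m\ge m$ and $3(m!/2)^{1/m}\ge m$.

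Fill the selected columns so that the rows carry distinct words, increasing lexicographically with the row number. Fill the other columns arbitrarily. Also mark exactly $i$ entries of the $i$th selected column, and no other entries.

Let $\chi$ record the letters and marks. The marks identify the selected columns in order, and the words then identify the row numbers. The stabiliser of $\chi$ therefore lies in $K$. The number of pairs at $a\in\Delta$ is at most
$$8u_\Delta^{1/m}\cdot2(48w_\Delta)^{1/m}=16\cdot48^{1/m}d_a\le48d_a.\qquad∎$$

### B.2 Convex domains

*Proof of Proposition 2.7.* A convex $\mathcal F_R$ is defined by inequalities of the form $x_a<x_b$. Let $A\neq\emptyset$ be the set of indices occurring in them. If $A$ and $gA$ were disjoint, then $g\ne1$ and $\mathcal F_R$ would meet $g\mathcal F_R$, which is impossible. Averaging $|A\cap gA|\ge1$ over the transitive group $G$ gives $|A|^2\ge n$.

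For $c\in R$ and $a\in A$, the $a$-line through $c$ leaves $R$. So $\sum_aJ_a(\phi_R)\ge\sqrt n$ on $R$, and by invariance on all of $C$. Now apply (2). ∎

### B.3 The projection for matrices

*Proof of Proposition 3.1.* The running time is dominated by sorting the entries. The joint law of $\tau$ and a uniform chamber is obtained by taking independent uniform entries in $[0,1]$, and calling those below $\frac12$ low.

For a fixed row, list the columns of its $r$ smallest entries. Any two rows have the same word in these columns with probability $2^{-r}$. A union bound over the three rows involved, together with Hoeffding's inequality for the numbers of low entries, shows that an input is bad with probability $O(m^{-4})$. Swaps with a bad endpoint thus contribute $O(m^{-2})$.

By symmetry, it remains to count the other swaps which change the order of the rows. Condition on the set of low entries, and assume each row has between $m/4$ and $3m/4$ of them. Let $\ell$ be the number of leading rows.

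- Swaps of two high entries change nothing.
- As one low entry moves through the other low entries, the list in step 2 changes at most $r+1$ times. It does not change unless that entry is in a leading row. By (2), applied to the low entries, their swaps contribute at most $4(r+1)\ell m/n$.
- The swap of the last low entry with the first high entry matters only if one of them lies in a leading row or a listed column, before or after the swap. The list depends only on the relative order of the entries in leading rows. Given that order, the event before the swap has probability at most $8(\ell+r)m/n$. The event after the swap contributes equally on average, since both chambers are uniform.

Finally, for $v\le3m/4$ we have $\binom mv\le4\binom m{v+1}$. The probability that a given row is leading with $v$ low entries is therefore at most four times the probability that it is the only leading row with $v+1$. Summing over rows and over $v$ shows that $\ell$, restricted to the inputs considered, has expectation at most $4$. The total is $O(r/m)$. ∎

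### B.4 Ties

*Proof of Proposition 3.2.* (1) Obtain $x$ by applying the quantile function to the entries of a uniform $u\in[0,1]^n$. Its level sets are intervals of length at most $\eta$. Let $u'$ be an independent copy of $u$ conditional on $x$. Any fixed point of $[0,1]$ separates $u_a$ from $u'_a$ with probability at most $\eta/2$.

Change $u$ to $u'$ one coordinate at a time. At step $a$, the other coordinates are uniform and independent of $(u_a,u_a')$. By (2),
$$\Pr[\phi_R(u)\ne\phi_R(u')]\le\tfrac12\eta\,n\operatorname{per}(R).$$
Given $x$, the chambers of $u$ and $u'$ are independent uniform ways of breaking its ties. The same bound therefore holds for $\Pr[\pi_e(x)\ne\pi_{e'}(x)]$, where $e'$ is an independent copy of $e$. Now $\pi_e(g\cdot x)=\pi_{g^{-1}e}(x)$, and comparing both $e$ and $g^{-1}e$ with $e'$ proves the claim.

(2) Inputs with more than one tie have probability $O(Q^{-2})$. An input with exactly one tie lies in the relative interior of a wall. It is sent to $\partial\mathcal F_R$ exactly when $\phi_R$ changes across that wall. There are $n!\operatorname{per}(R)/2$ such walls, and each has probability
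$$\binom Q{n-1}Q^{-n}=\frac1{(n-1)!\,Q}+O(Q^{-2}).\qquad∎$$
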